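# Optimal Stochastic Optimization with Conditional-Expectation Constraints via Chebyshev Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning problems impose one constraint per context, each a conditional expectation that is observed only through noise. The occupancy validity constraints of offline reinforcement learning (RL) are an example. Rashidinejad et al. (2022) enforced them with the augmented Lagrangian method and left the finite-sample analysis of the general problem open. We determine its minimax error under general function approximation, without smoothness, completeness, or a critic class.

Suppose that $N$ contexts are observed with $m$ responses each and that there are $2^d$ decisions. For equality constraints, the quadratic augmented Lagrangian term gives the optimal rate as soon as $m\ge2$. For inequality constraints it does not, and the minimax error is of order
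$$\sqrt{\frac dN}+\frac1{m^2}+\frac1{\sqrt m\,\log^{3/2}(eN/d)}.$$
We attain this rate with a new multiplier built from Chebyshev polynomials, and we find the exact limit as $N\to\infty$ for every $m$. In that limit, constraints can be enforced to accuracy $1/m^2$, although their violation cannot be estimated to better than $1/m$ and classical penalties stall at $1/\sqrt m$. The multiplier also gives a dimension-free first-order method for convex programs and the sharp sample complexity $S/(\epsilon\log S)+S/(\epsilon^2\log^3S)$ for i.i.d. data on $S$ contexts. For offline contextual bandits with an unknown behavior policy, we determine how many logged actions per context are needed.

## 1 Introduction

A constraint in a learning problem is often meant to hold in every context. A treatment rule should be safe for each patient, a language model should rarely fail on each prompt, and a learned occupancy in offline RL should be balanced at each state. Such requirements lead to the program
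$$\min_{x\in\mathcal X}\ \mathbb E[f(x,s,y)]\qquad\text{s.t.}\quad \mathbb E[g(x,s,y)\mid s]\le0\ \text{ for almost every context } s,\tag{1}$$
or to its version with equalities.

The difficulty is that the constraints are both numerous and noisy. Constraint sampling handles infinitely many constraints when each can be evaluated exactly (de Farias and Van Roy, 2004; Calafiore and Campi, 2005). Stochastic approximation handles noise when the same constraints can be sampled again and again (Lan and Zhou, 2020). When both features are present, the usual remedy is a class of critics assumed rich enough to expose the violations of every candidate (Dikkala et al., 2020). In RL, this is a completeness assumption.

Rashidinejad et al. (2022) showed that the statistical rate of offline RL with marginalized importance sampling depends on how well constraints of this kind are enforced. They obtained the optimal rate with the augmented Lagrangian method (ALM). Their penalty is computed from a known behavior policy in contextual bandits, and from a critic for every candidate in Markov decision processes (MDPs). In their discussion, they point out that programs with many conditional-expectation constraints lack a finite-sample theory. In particular, it has not been known how accurately (1) can be solved from data alone, or whether the ALM is the right way to do it.

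### 1.1 Contributions and results

We answer both questions. The error of a decision is the larger of its objective gap and its average constraint violation. Unless stated otherwise, the data consist of $N$ contexts with $m$ responses each, and $|\mathcal X|\le2^d$.

**Equality constraints.** One response per context does not permit learning. With two or more, the quadratic ALM term achieves the minimax error $\sqrt{d/N}+(d/N)^{1/4}/\sqrt m$ (Theorem 1).

**Inequality constraints.** Our main results concern (1) itself. Formal statements are given in Propositions 1 and 2 and Theorems 2 to 4.

**Theorem (informal).** *The following statements hold for inequality constraints.*

*(I) The ALM and other convex plug-in penalties suffer error $\Omega(1/\sqrt m)$ however large $N$ is. Every estimator of the violation suffers error $\Omega(1/m)$.*

*(II) For all $m$ and $N\ge d$, the minimax error is of order $\sqrt{d/N}+m^{-2}+m^{-1/2}\log^{-3/2}(eN/d)$.*

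*(III) As $N\to\infty$, it converges to an explicit number $\epsilon_m$, and $m^2\epsilon_m\to0.4392\ldots$*

*(IV) For convex Lipschitz programs with $m\le N^{1/3}$, a subgradient method attains the optimal rate in any dimension.*

The optimal method does not estimate the violation. It uses a penalty that is nonpositive at feasible points and nearly an upper bound on the violation everywhere. Such a one-sided polynomial has its critical point at the endpoint of the feasible interval, where degree $k$ gives resolution $1/k^2$ rather than $1/k$.

**Independent observations.** In the usual offline data model, contexts repeat only by chance. The same multiplier remains optimal (Theorem 5).

**Theorem (informal).** *With $S$ contexts, an unknown context distribution, and $d\le S^{1/4}$, the number of i.i.d. samples needed for error $\epsilon$ is of order $S/(\epsilon\log S)+S/(\epsilon^2\log^3S)$.*

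**Offline contextual bandits.** Finally, we remove the known behavior policy from the bandit problem of Rashidinejad et al. (2022). With a realizable policy class and single-policy concentrability $C^\star$, order $\sqrt{C^\star}\log(1/\epsilon)$ logged actions per context are necessary and sufficient. With realizable weights and values, two are necessary and sufficient (Theorem 6).

## 2 Background

**Conditional-expectation constraints.** A context $s$ and a response $y$ have an unknown joint distribution. The learner knows the class $\mathcal X$ and the functions $f,g$, which take values in $[-1,1]$. Write
$$F(x)=\mathbb E[f(x,s,y)],\qquad G(x,s)=\mathbb E[g(x,s,y)\mid s].$$
The violation is $\operatorname{viol}(x)=\mathbb E[G(x,s)_+]$ for inequalities and $\mathbb E|G(x,s)|$ for equalities. Our only structural assumption is that the program has a solution $x^\star\in\mathcal X$. We define
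$$\operatorname{err}(x)=\max\{F(x)-F(x^\star),\ \operatorname{viol}(x)\}.$$

**Examples.** Up to scaling, each of the following has this form.

- Occupancy validity in a contextual bandit is the equality constraint with $y=a$ and $g=w(s,a)-1$.
- The Bellman flow equations arise by letting the context be the current, next, or initial state with equal probability. The corresponding values of $g$ are $-w$, $\gamma w$, and $1-\gamma$.
- Approximate linear programming has inequality constraints with context $(s,a)$ and $g=r+\gamma v(s')-v(s)$.
- Per-prompt safety and conditional coverage of prediction sets have $g=\mathbf 1\{\text{failure}\}-\alpha$.

**Data and minimax error.** A *grouped dataset* contains i.i.d. contexts $s_1,\dots,s_N$, each with $m$ conditionally i.i.d. responses. Let $\mathcal R_\le(N,m,d)$ be the infimum of those $\epsilon$ for which some algorithm satisfies $\mathbb P(\operatorname{err}(\hat x)\le\epsilon)\ge3/4$ on every instance of (1) with $|\mathcal X|\le2^d$. The number of possible contexts is unrestricted. Define $\mathcal R_=$ in the same way for equalities. Throughout, $d\ge1$ is an integer.

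**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write $z_+=\max\{z,0\}$, $z_-=(-z)_+$, and $\iota=\log(4|\mathcal X|/\delta)$. The function $\operatorname{clip}_B$ projects onto $[-B,B]$. The Chebyshev polynomial $T_m$ is defined by $T_m(\cos\alpha)=\cos m\alpha$. The squared Hellinger distance is $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$.

## 3 Equality constraints

Our methods for finite classes share one template and differ in the penalty. We cap the penalty instead of adding it to the objective, which avoids any assumption on Lagrange multipliers.

> **Algorithm 1: Minimization with a capped penalty**
>
> 1. **Inputs:** a dataset, an empirical penalty $\hat A:\mathcal X\to\mathbb R$, and a threshold $\tau$.
> 2. Let $\hat F(x)$ be the sample mean of $f$, using one response per sampled context.
> 3. **Return** a minimizer of $\hat F$ over $\{x:\hat A(x)\le\tau\}$, or any decision if this set is empty.

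The ALM term for equalities is $\mathbb E[G(x,s)^2]$. Double sampling (Baird, 1995) estimates it without bias. Let $b=\lfloor m/2\rfloor$, and let $\bar g_i(x)$ and $\bar g_i'(x)$ be the averages of $g$ over two disjoint batches of $b$ responses at $s_i$. Set
$$\hat A(x)=\frac1N\sum_{i=1}^N\bar g_i(x)\bar g'_i(x),\qquad \tau=\frac2b\sqrt{\frac\iota N}+\frac{4\iota}N.\tag{2}$$

**Theorem 1 (The ALM term is optimal for equalities).** *Let $N\ge d$. Then $\mathcal R_=(N,1,d)\asymp1$. For $m\ge2$,*
$$\mathcal R_=(N,m,d)\asymp\sqrt{\frac dN}+\frac1{\sqrt m}\Big(\frac dN\Big)^{1/4},$$
*and Algorithm 1 with (2) attains this rate.*

The proof is in Appendix B. The square works because it is a polynomial that vanishes exactly on the feasible set. No nonzero polynomial vanishes on an interval, so inequalities need a different idea.

## 4 Inequality constraints

All proofs for this section are in Appendix C.

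### 4.1 Analysis of plug-in penalties

Let $\bar g_i(x)$ now average all $m$ responses at $s_i$. A plug-in method minimizes $\hat F(x)+N^{-1}\sum_i\psi(\bar g_i(x))$. The choice $\psi(z)=\beta z_+^2$ is the ALM at the zero multiplier, and $\psi(z)=\beta z_+$ is the exact penalty method.

**Proposition 1 (Plug-in penalties fail).** *For each $m$ there is an instance with two decisions, in which the zero multiplier is optimal, with the following property. For every convex $\psi$ that vanishes on $(-\infty,0]$ and is positive elsewhere, the plug-in method has violation at least $1/(6\sqrt m)$ with probability at least $1-16/N$.*

One might try a better estimator of the violation. A standard argument from functional estimation limits this approach.

**Proposition 2 (Estimating the violation).** *Suppose that an estimator of $\operatorname{viol}(x)$, for one fixed decision $x$, has error at most $\epsilon$ with probability $3/4$ under every distribution. Then $\epsilon\gtrsim 1/m+1/\sqrt{m\log(eN)}$.*

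### 4.2 The Chebyshev multiplier

The ALM term $G\cdot G_+$ is the constraint times a nonnegative multiplier. Any nonnegative multiplier $\lambda(G)$ gives a penalty $G\lambda(G)$ that is nonpositive at feasible points. To detect violations, we need $\lambda\ge1$ where $G>0$. We also need $|G|\lambda$ to be small where $G<0$, or else slack contexts will cancel violated ones.

For $k\ge1$, define
$$t_j=\sin^2\frac{j\pi}{2k+1},\qquad q(z)=\prod_{j=1}^k\Big(1+\frac z{t_j}\Big).$$
The classical product formulas for the sine give
$$q(-\sin^2\alpha)=\frac{\sin((2k+1)\alpha)}{(2k+1)\sin\alpha},\qquad \prod_{j=1}^kt_j=\frac{2k+1}{4^k}.\tag{3}$$
Thus $q(z)^2\ge1$ for $z\ge0$, and $|z|q(z)^2\le(2k+1)^{-2}$ on $[-1,0]$. We estimate $q^2$ without bias by giving each linear factor its own sample. A pilot estimate restricts the polynomial to contexts where the sign of the constraint is in doubt.

> **Algorithm 2: Chebyshev multiplier and penalty**
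>
> 1. **Inputs:** a degree $k\ge1$ and numbers $W_0,\dots,W_{3k}$. Set $B=e^{19k}$.
> 2. Let $\bar W$ be the mean of $W_{2k+1},\dots,W_{3k}$, and compute
> $$\Lambda=\mathbf 1\{\bar W>20\}+\mathbf 1\{|\bar W|\le20\}\prod_{j=1}^k\Big(1+\frac{W_{2j-1}}{40t_j}\Big)\Big(1+\frac{W_{2j}}{40t_j}\Big).$$
> 3. **Return** the multiplier $\Lambda$ and the penalty $\xi=(W_0)_++\operatorname{clip}_B\big(\Lambda W_0-(W_0)_+\big)$.

The multiplier $\Lambda$ can be negative on a given sample. Only its mean must be nonnegative.

**Lemma 1 (Multiplier properties).** *Let $W_0,\dots,W_{3k}$ be i.i.d. with mean $u$, and suppose that $\mathbb Ee^{t(W_0-u)}\le e^{t^2}$ for $|t|\le1$. Write $\lambda=\mathbb E\Lambda$. Then:*

*(I) $\lambda\ge0$ and $u\lambda\ge u_+-11/k^2$;*

*(II) $\mathbb E\Lambda^2\le e^{9k}$;*

*(III) $|\mathbb E\xi-u\lambda|\le1/k^2$.*

*In particular, $\mathbb E\xi\ge u_+-12/k^2$ for every $u$, and $\mathbb E\xi\le1/k^2$ when $u\le0$.*

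For grouped data and $1\le k\le m/4$, divide the responses at each context into $3k+1$ batches of size $b=\lfloor m/(3k+1)\rfloor$. Let $W_j$ be the sum of $g(x,s_i,\cdot)$ over batch $j$, divided by $\sqrt b$. Call the resulting penalty $\xi_i(x)$, and set
$$\hat A(x)=\frac1{N\sqrt b}\sum_{i=1}^N\xi_i(x),\qquad \tau=\frac1{k^2\sqrt b}+\Big(1+\frac B{\sqrt b}\Big)\sqrt{\frac{2\iota}N}.\tag{4}$$

### 4.3 The minimax error

**Theorem 2 (Minimax error for inequalities).** *The following statements hold.*

*(I) Let $N\ge\iota$ and $k=\lfloor\min\{m/4,\ \log(N/\iota)/76\}\rfloor$. Run Algorithm 1 with (4), or return any decision if $k=0$. With probability at least $1-\delta$,*
$$\operatorname{err}(\hat x)\lesssim\sqrt{\frac\iota N}+\frac1{m^2}+\frac1{\sqrt m\,\log^{3/2}(eN/\iota)}.$$

*(II) For all $m\ge1$ and $N\ge d$,*
$$\mathcal R_\le(N,m,d)\asymp\sqrt{\frac dN}+\frac1{m^2}+\frac1{\sqrt m\,\log^{3/2}(eN/d)}.$$

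The hard instances for the last two terms have linear constraints and a zero objective, so the zero multiplier is optimal. Realizability of the optimal multiplier therefore cannot remove these terms.

Unlike the equality case, the error does not vanish for any fixed $m$. Its limit can be computed exactly.

**Theorem 3 (The exact limit).** *For all $m,d\ge1$,*
$$\lim_{N\to\infty}\mathcal R_\le(N,m,d)=\epsilon_m:=\max_{0\le t\le1}\frac{2t}{1+T_m(1+2t)}.$$
*Moreover, $\epsilon_1=1/2$, $\epsilon_2=1/8$, and $m^2\epsilon_m\to\max_{u\ge0}u^2/\cosh^2u=0.4392\ldots$*

Theorem 2 also limits adaptive schemes that draw at most $N$ contexts and query each at most $m$ times, since grouped data can simulate them. With a budget of $d\cdot\operatorname{poly}(1/\epsilon)$ responses, a scheme must therefore be able to query a single context $\Omega(\epsilon^{-2}/\log^3(1/\epsilon))$ times. Few contexts need this many queries, however.

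**Proposition 3 (Uneven sampling).** *Suppose that the learner may choose the number of responses at each sampled context. For $\epsilon$ below an absolute constant, $\Theta(d/\epsilon^2)$ observations in total are necessary and sufficient for error $\epsilon$ with probability $3/4$.*

This is the sample complexity of the unconstrained problem.

### 4.4 Convex programs

The penalty (4) is not convex in $x$, but the multiplier still supplies descent directions. Since $\lambda\ge0$, the mean of $\Lambda\nabla g$ is a subgradient of a convex function that is nonpositive at $x^\star$. We use this direction in the switching method of Polyak (1967).

> **Algorithm 3: Switching subgradient method with Chebyshev multipliers**
>
> 1. Set $K=\lfloor\sqrt N/2\rfloor$ and $k=\lfloor\min\{m/4,\ (\log N)/400\}\rfloor$. Choose $x_1\in\mathcal X$, and return it if $k=0$. With $b$ and $B$ as above, set
> $$\Gamma=e^{9k/2},\qquad \epsilon=\frac{16\Gamma}{\sqrt K},\qquad \zeta=\Big(1+\frac B{\sqrt b}\Big)\sqrt{\frac{2\log(16K)}K}.$$
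> 2. For $t=1,\dots,K$:
>    - Evaluate the penalty (4) at $x_t$ on $K$ fresh contexts. Accept the round if it is at most $1/(k^2\sqrt b)+\zeta+\epsilon$.
>    - Take one more fresh context $s$, its multiplier $\Lambda$ at $x_t$, and a response $y$ from its batch $0$.
>    - Set $h_t=\nabla f(x_t,s,y)$ in an accepted round, and $h_t=\Lambda\nabla g(x_t,s,y)$ otherwise.
>    - Let $x_{t+1}$ be the projection of $x_t-h_t/(\Gamma\sqrt K)$ onto $\mathcal X$.
> 3. **Return** the mean of $x_t$ over the accepted rounds, or $x_1$ if there are none.

**Theorem 4 (Dimension-free rate).** *Let $\mathcal X$ be a closed convex set of diameter at most one in a Euclidean space. Suppose that $f$ and $g$ are convex in $x$, with subgradients $\nabla f,\nabla g$ of norm at most one. With probability at least $3/4$, Algorithm 3 achieves*
$$\operatorname{err}(\hat x)\lesssim N^{-1/5}+\frac1{m^2}+\frac1{\sqrt m\,\log^{3/2}(eN)}.$$
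*For $m\le N^{1/3}$ this rate is optimal, even among linear programs in one variable.*

The method uses $O(Nm)$ evaluations of $g$ and $O(\sqrt N)$ subgradients and projections. It needs no Slater condition.

## 5 Independent observations

We now observe $N$ i.i.d. pairs $(s_i,y_i)$. There are $S$ contexts, with arbitrary unknown probabilities. Let $\mathcal R_{\rm iid}(N,S,d)$ denote the minimax error of (1) in this model.

**Theorem 5 (Minimax error with i.i.d. data).** *If $S$ exceeds an absolute constant and $d\le S^{1/4}$, then for every $N$,*
$$\mathcal R_{\rm iid}(N,S,d)\asymp\min\Big\{1,\ \frac S{N\log S}+\sqrt{\frac S{N\log^3S}}\Big\}.$$

The upper bound applies Algorithm 2 to batches of Poisson size; see Appendix D. For fixed accuracy, $o(S)$ samples suffice, so most contexts need never be observed. For $\epsilon\le1/\log^2S$, the sample complexity is $S/(\epsilon^2\log^3S)$. By comparison, learning every constraint costs $S/\epsilon^2$, and optimal estimators of $\ell_1$ distance save only one logarithm (Jiao et al., 2018).

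## 6 Example: Offline contextual bandits with an unknown behavior policy

Each of $N$ contexts comes with $m$ actions drawn independently from an unknown policy $\mu(\cdot|s)$, together with their rewards in $[0,1]$. Let $J(\pi)$ be the expected reward of $\pi$, and let $V^\star(s)=\max_ar(s,a)$. We assume that a deterministic optimal policy satisfies $\mu(\pi^\star(s)|s)\ge1/C^\star$ for all $s$, where $C^\star\ge4$ is known.

**Theorem 6 (Logged actions per context).** *The following statements hold.*

*(I) Suppose that the learner has a class of at most $2^d$ deterministic policies that contains $\pi^\star$. As $N\to\infty$, the minimax expected suboptimality converges to a number between $\frac12e^{-4m/\sqrt{C^\star}}$ and $4e^{-2m/\sqrt{C^\star}}$. The lower bound holds even if $V^\star$ is known.*

*(II) Suppose instead that $V^\star$ belongs to a class $\mathcal V$ of $[0,1]$-valued functions and that $w^\star=\pi^\star/\mu$ belongs to a class $\mathcal W$. Assume that each $w\in\mathcal W$ takes values in $[0,B_w]$ and is supported on one action $\pi_w(s)$ per context. With $m=2$, there is an algorithm that achieves*
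$$J(\pi^\star)-J(\hat\pi)\lesssim B_w^2\sqrt{\frac{\log(2|\mathcal W||\mathcal V|/\delta)}N}$$
*with probability at least $1-\delta$. With $m=1$, the minimax expected suboptimality is at least $1/4$ for every $N$, even when $|\mathcal W|=2$, $|\mathcal V|=1$ and $B_w=4$.*

The proof is in Appendix E. In part (I), order $\sqrt{C^\star}$ actions per context give any fixed accuracy, even though the optimal action may be missing from most logged contexts. The upper bound in part (II) is the algorithm and argument of Rashidinejad et al. (2022) combined with double sampling. Comparing the two parts shows what weight realizability contributes: it replaces the coverage inequality $\mu(\pi^\star(s)|s)\ge1/C^\star$ by the equality $\mathbb E[w^\star\mid s]=1$.

## 7 Discussion

We have determined how accurately programs with conditional-expectation constraints can be solved when feasibility is the only structural assumption. The quadratic ALM term is optimal for equalities. For inequalities, the optimal method uses a polynomial multiplier and enforces constraints more accurately than their violation can be estimated.

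The results have several limits. The constants in Algorithm 2 are large, and the gain over plug-in penalties is only logarithmic once $m$ exceeds $\log N$. The lower bounds show that no larger gain is possible there. Theorem 4 is not shown to be optimal for all $m$, and Theorem 5 restricts the size of the class. Bellman flow constraints condition on the next state, so a simulator with resets does not produce grouped data for them. For this reason our results do not remove the critic assumptions used for MDPs. Other open directions include nearly feasible programs and methods that combine repeated responses with an imperfect critic.

## A Related work

### A.1 Stochastic constraints and offline RL

Recent work on stochastic constraints treats finitely many expectation constraints (Abronin et al., 2026) or uses function approximation for semi-infinite linear programs (Zong and Jiang, 2026). Aggarwal (2026) studies online learning with noisy constraint values, and also uses Chebyshev polynomials and Lagrange interpolation. Conditional stochastic optimization (Hu et al., 2020) uses grouped data with a conditional expectation in the objective. Its plug-in bias is $1/\sqrt m$ for nonsmooth outer functions. Andrews and Shi (2013) develop inference for conditional moment inequalities through families of instruments.

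In offline RL, flow constraints have been handled by regularization (Zhan et al., 2022), by completeness-type assumptions (Ozdaglar et al., 2023), and, for policy evaluation, by a contraction in relative entropy (van der Laan and Kallus, 2026). Our lower bounds hide parameters in a large context space, as do those of Foster et al. (2022) and Liu et al. (2026).

### A.2 Polynomial methods in statistics

Pilot estimates, unbiased polynomial estimators and moment-matched priors come from nonsmooth functional estimation (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2018). The rates $1/m$ and $1/\sqrt{m\log N}$ in Proposition 2 are familiar from learning populations of parameters (Tian et al., 2017; Vinayak et al., 2019). The polynomial in Theorem 6(I) adapts the approach of Wu and Yang (2019) to support size.

The closest lower bounds concern tests of positivity in Gaussian models. Juditsky and Nemirovski (2002) use one-sided moment matching, and a factor $\log^{3/2}$ appears in the lower bound of Blanchard et al. (2018) for testing an orthant. Our lower bounds build on that idea. The polynomial $q$ is itself classical in accelerated iterative methods. To our knowledge, its use as a stochastic Lagrange multiplier and the resulting matching bounds are new.

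## B Proofs for equality constraints

By Hoeffding's inequality, $\max_x|\hat F(x)-F(x)|\le\sqrt{2\iota/N}$ with probability at least $1-\delta/2$. On this event, Algorithm 1 has objective gap at most $2\sqrt{2\iota/N}$ whenever $x^\star$ passes the threshold. Each upper bound therefore reduces to showing that $x^\star$ passes and that every passing decision has small violation. The lower bounds use the auxiliary results in Appendix F.

**Proof of Theorem 1.** Let $A(x)=\mathbb E[G(x,s)^2]$. The summands in (2) lie in $[-1,1]$ and have mean $A(x)$. Their second moment is at most $\mathbb E(G^2+1/b)^2\le2A(x)+2/b^2$. By Bernstein's inequality, with probability at least $1-\delta/2$, every $x$ satisfies
$$|\hat A(x)-A(x)|\le2\sqrt{\frac{A(x)\iota}N}+\frac2b\sqrt{\frac\iota N}+\frac{4\iota}{3N}\le\frac{A(x)}2+\tau.$$
Thus $x^\star$ passes, and every passing $x$ has $\operatorname{viol}(x)\le\sqrt{A(x)}\le2\sqrt\tau$. Taking $\delta=1/4$ proves the upper bound.

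Lemma 2(I) gives the lower bound $\sqrt{d/N}$. For the other term, apply Lemma 2(II) with $\nu_0$ the point mass at zero and $\nu_1$ uniform on $\{-t,t\}$. If $m=1$, the two mixtures coincide even for $t=1$. If $m\ge2$, take $t^2=\sqrt{d/N}/(4m)$. Here $M_{\nu_0}$ is uniform, so (7) gives
$$H^2(M_{\nu_0},M_{\nu_1})\le\chi^2(M_{\nu_1}\|M_{\nu_0})\le\cosh(mt^2)-1\le m^2t^4=\frac d{16N}.$$
Hence $\mathcal R_=\ge t/16$ in both cases. ∎

## C Proofs for inequality constraints

### C.1 Proofs of Propositions 1 and 2

**Proposition 1.** Take $\mathcal X=\{0,1\}$, $f=0$, and uniform responses in $\{-1,1\}$. Let $\bar y$ be the mean of $m$ responses, and put $t=\frac12\mathbb E\bar y_+$. Khintchine's inequality gives $t\ge1/(4\sqrt{2m})$. Set $g(0,s,y)=y$ and $g(1,s,y)=t$, so that only the decision $0$ is feasible.

Since $\operatorname{Var}(\bar y_+)\le1/(2m)$, we have $N^{-1}\sum_i(\bar y_i)_+>t$ with probability at least $1-16/N$. The function $\psi$ is strictly increasing on $[0,\infty)$. On this event, Jensen's inequality gives
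$$\frac1N\sum_i\psi(\bar y_i)\ge\psi\Big(\frac1N\sum_i(\bar y_i)_+\Big)>\psi(t).$$
The method therefore returns the decision $1$. ∎

**Proposition 2.** For every $k$, there are symmetric distributions on $[-1,1]$ whose first $k$ moments agree and whose means of $|\theta|$ differ by $\Omega(1/k)$. This is Lemma 1 of Cai and Low (2011) together with Bernstein's theorem on approximating $|\theta|$.

Take $k$ and $R$ from Lemma 3 with $d=1$, and scale these distributions by $R$. Give each context sign responses whose mean is drawn independently from one of them, and set $g=y$. As the number of contexts grows, the violations converge to two numbers that differ by $\Omega(R/k)=\Omega(1/\sqrt{mk})$. By Lemma 3, the two data distributions are within $1/4+o(1)$ in total variation. Every test between them errs with probability at least $3/8-o(1)$, which proves the claim. ∎

### C.2 Proof of Lemma 1

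The assumption implies $\operatorname{Var}(W_0)\le2$. It also bounds each tail of $\bar W-u$ beyond $a\ge2$ by $e^{-k(a-1)}\le e^{-ka/2}$. Write $z=|u|/40$ and $\bar z=\max\{1,z\}$.

Let $p_0=\mathbb P(|\bar W|\le20)$. Let $p_1$ be the probability that the pilot falls on the wrong side, meaning $\bar W<-20$ when $u\ge0$ and $\bar W>20$ when $u<0$. The tail bound gives
$$p_1\le e^{-10k-k|u|/2},\qquad p_0\le e^{-10kz}\ \text{ if }z\ge1.\tag{5}$$
In particular, $|u|p_1\le1/k^2$, $(u^2+2)p_1\le1$, and $p_0\bar z^{6k}\le1$.

**Part (I).** By independence,
$$\lambda=\mathbb P(\bar W>20)+p_0\,q(u/40)^2\ge0.$$
There are three cases.

1. If $u\ge0$, then $q(u/40)\ge1$, so $u\lambda\ge u(1-p_1)\ge u-1/k^2$.
2. If $-40\le u<0$, then (3) gives $|u|\lambda\le1/k^2+40/(2k+1)^2\le11/k^2$.
3. If $u<-40$, then $|q(-z)|\le z^k/\prod_jt_j\le(4z)^k$. By (5),
$$|u|\lambda\le\frac1{k^2}+40(16z^3e^{-10z})^k\le\frac1{k^2}+40(16e^{-10})^k\le\frac{11}{k^2}.$$

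**Part (II).** Each of the two factors with index $j$ has second moment at most $((1+z)^2+1)/t_j^2\le5\bar z^2/t_j^2$. Multiplying and using (3) gives
$$\mathbb E\big[\Lambda^2\mathbf 1\{|\bar W|\le20\}\big]\le p_0\,6400^k\,\bar z^{4k}.\tag{6}$$
Hence $\mathbb E\Lambda^2\le1+6400^k\le e^{9k}$.

**Part (III).** Let $D=\Lambda W_0-(W_0)_+$. Note that $\mathbb EW_0^2\le u^2+2\le1602\bar z^2$. We split $\mathbb ED^2$ according to the pilot.

- If it is outside $[-20,20]$ on the correct side, then $|D|\le|W_0-u|$. This contributes at most $2$.
- If it is on the wrong side, then $|D|\le|W_0|$. This contributes at most $p_1(u^2+2)\le1$.
- Otherwise $D^2\le2(\Lambda^2+1)W_0^2$. By (6), this contributes at most $6408\cdot6400^kp_0\bar z^{6k}\le6408\cdot6400^k$.

Thus $\mathbb ED^2\le e^{18k}$. Since $\mathbb E[\Lambda W_0]=u\lambda$ and $|D-\operatorname{clip}_B(D)|\le D^2/B$, we obtain $|\mathbb E\xi-u\lambda|\le e^{-k}\le1/k^2$. ∎

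### C.3 Proof of Theorem 2

**Part (I).** If $k=0$, the claimed bound exceeds an absolute constant, and $\operatorname{err}\le2$ suffices. Suppose that $k\ge1$.

Conditionally on the context, Hoeffding's lemma shows that the $W_j$ satisfy Lemma 1 with $u=\sqrt b\,G(x,s)$. Therefore $A=\mathbb E\hat A$ obeys
$$A(x)\ge\operatorname{viol}(x)-\frac{12}{k^2\sqrt b},\qquad A(x^\star)\le\frac1{k^2\sqrt b}.$$
Each term $\xi_i(x)/\sqrt b$ is bounded by $1+B/\sqrt b$ in absolute value. With probability at least $1-\delta/2$,
$$\max_x|\hat A(x)-A(x)|\le\zeta:=\Big(1+\frac B{\sqrt b}\Big)\sqrt{\frac{2\iota}N}.$$
Then $x^\star$ passes, and every passing decision has violation at most $13/(k^2\sqrt b)+2\zeta$.

The choice of $k$ ensures $\sqrt{\iota/N}\le e^{-38k}$, so $B\sqrt{\iota/N}\le1/k^2$. Also $b\ge m/(8k)$. It follows that
$$\operatorname{err}(\hat x)\lesssim\sqrt{\frac\iota N}+\frac1{\sqrt m\,k^{3/2}}.$$
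Since $k\asymp\min\{m,\log(eN/\iota)\}$, part (I) follows.

**Part (II).** The upper bound is part (I) with $\delta=1/4$, and it is trivial if $N<\iota$. Lemma 2(I) gives the first term of the lower bound.

For the other terms, take $k$ and $R$ from Lemma 3 and scale the distributions of Lemma 4 by $R$. Then $\nu_0$ is supported on nonpositive values, and $\mathbb E_{\nu_1}\theta_+\gtrsim R/k^2$. Lemmas 2(II) and 3 give
$$\mathcal R_\le(N,m,d)\gtrsim\frac1{\sqrt m\,k^{3/2}},\qquad k\asymp\min\{m,\log(eN/d)\}.\qquad∎$$

### C.4 Proof of Theorem 3

**Upper bound.** Let $\phi(\theta)=\frac{\epsilon_m}2(T_m(1+2\theta)-1)=\sum_{j=0}^mc_j\theta^j$. On $[-1,0]$ we have $-\epsilon_m\le\phi\le0$. On $[0,1]$, the definition of $\epsilon_m$ gives $\phi(\theta)\ge\theta-\epsilon_m$.

The statistic $\sum_jc_j\prod_{l\le j}g(x,s,y_l)$ has conditional mean $\phi(G(x,s))$ and is bounded by a constant depending only on $m$. Use its sample mean in Algorithm 1, with threshold $N^{-1/3}$. With probability tending to one, $x^\star$ passes and every passing decision has violation at most $\epsilon_m+2N^{-1/3}$.

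**Lower bound.** Let $t$ attain the maximum. After an affine change of variable, Lemma 5 gives $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,0]\cup\{t\}$. Their first $m$ moments agree, and $\mathbb E_{\nu_1}\theta_+=\epsilon_m$.

Take $\mathcal X=\{0,1\}$, $f=0$, and $L$ equally likely contexts. A response is a pair $(y_0,y_1)$ of independent signs, and $g(x,s,y)=y_x$. Draw a uniform bit $\sigma$. Independently at each context, draw the mean of $y_\sigma$ from $\nu_0$ and the mean of $y_{1-\sigma}$ from $\nu_1$. The decision $\sigma$ is feasible.

Unless a context repeats, the data are independent of $\sigma$. As $L\to\infty$, any algorithm therefore returns $1-\sigma$ with probability tending to $1/2$. The violation of that decision converges to $\epsilon_m$. Hence $\mathcal R_\le(N,m,d)\ge\epsilon_m$ for every $N$.

**Values.** For $m=1$ and $m=2$, the maximized functions are $t/(1+t)$ and $t/(1+2t)^2$. In general, substituting $t=\sinh^2(u/m)$ gives
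$$m^2\epsilon_m=\max_{0\le u\le m\operatorname{arsinh}1}\frac{m^2\sinh^2(u/m)}{\cosh^2u}.$$
The numerator is $O(u^2)$ on this range and converges locally uniformly to $u^2$, which yields the limit. ∎

### C.5 Proof of Proposition 3

The instance in Lemma 2(I) has uninformative responses and requires $\Omega(d/\epsilon^2)$ contexts. The upper bound follows the work investment strategy of property testing (Berman et al., 2014).

For $0\le j\le\lceil\log_2(1/\epsilon)\rceil$ and a large constant $C$, set
$$a_j=2^j\epsilon,\qquad h_j=\frac{2^{-j}}{(j+1)^2},\qquad m_j=\Big\lceil\frac{2\log(2/h_j)}{a_j^2}\Big\rceil,\qquad N_j=\Big\lceil\frac{C(d+j)}{h_j}\Big\rceil.$$
At level $j$, draw $N_j$ contexts with $m_j$ responses each. Keep $x$ if, at every level, at most a fraction $h_j$ of the contexts have $\bar g(x)>a_j$. Minimize $\hat F$ over the kept decisions, using $O(d/\epsilon^2)$ further samples.

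Each tail of $\bar g-G$ beyond $a_j$ has probability at most $h_j/2$. By multiplicative Chernoff bounds and a union bound, with probability at least $7/8$, the decision $x^\star$ is kept and every kept $x$ has $\mathbb P(\bar g(x)>a_j)\le2h_j$ at all levels. It follows that $\mathbb P(G(x,s)>2a_j)\le4h_j$, and so
$$\operatorname{viol}(x)\le2\epsilon+\sum_j2a_j\,\mathbb P(G(x,s)>2a_j)\lesssim\epsilon.$$
The total cost is $\sum_jN_jm_j\lesssim d\epsilon^{-2}\sum_j(j+1)^42^{-j}\lesssim d/\epsilon^2$. ∎

### C.6 Proof of Theorem 4

The bound is trivial if $k=0$. Otherwise, let $A$ be the mean of the penalty. By Hoeffding's inequality, all $K$ evaluations are within $\zeta$ of $A(x_t)$ with probability at least $7/8$. We work on this event.

Let $\bar h_t$ be the mean of $h_t$ given the past and the test of round $t$. In an accepted round,
$$\langle\bar h_t,x_t-x^\star\rangle\ge F(x_t)-F(x^\star),\qquad \operatorname{viol}(x_t)\le\frac{13}{k^2\sqrt b}+2\zeta+\epsilon.$$
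In a rejected round, write $\lambda_s=\mathbb E[\Lambda\mid s]\ge0$. Given $s$, the multiplier is independent of the response used for the subgradient. Convexity, feasibility of $x^\star$, and Lemma 1(III) give
$$\langle\bar h_t,x_t-x^\star\rangle\ge\mathbb E\big[\lambda_s(G(x_t,s)-G(x^\star,s))\big]\ge A(x_t)-\frac1{k^2\sqrt b}\ge\epsilon.$$

The usual bound for projected gradient steps is
$$\sum_t\langle h_t,x_t-x^\star\rangle\le\frac{\Gamma\sqrt K}2+\frac1{2\Gamma\sqrt K}\sum_t\|h_t\|^2.$$
By Lemma 1(II), the right side has expectation at most $\Gamma\sqrt K$. The martingale $\sum_t\langle\bar h_t-h_t,x_t-x^\star\rangle$ has second moment at most $\Gamma^2K$. Markov's inequality therefore gives, with probability at least $7/8$,
$$\sum_t\langle\bar h_t,x_t-x^\star\rangle<16\Gamma\sqrt K=\epsilon K.$$
On both events, $\sum_{t\text{ accepted}}(F(x_t)-F(x^\star)-\epsilon)<0$. Thus some round is accepted. Since $F$ and $\operatorname{viol}$ are convex, $\operatorname{err}(\hat x)\le13/(k^2\sqrt b)+2\zeta+\epsilon$. Finally, $\Gamma\le B\le N^{19/400}$ implies $\zeta+\epsilon\lesssim N^{-1/5}$.

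For optimality, use the lower bound of Appendix C.3 with $d=1$. By Lemma 2(II), it remains valid for $\mathcal X=[0,1]$. It dominates $N^{-1/5}$ up to a constant when $m\le N^{1/3}$. ∎

## D Proof for independent observations

In this section, $o(1)$ refers to $S\to\infty$.

### D.1 Upper bound in Theorem 5

We may assume $N\ge S/\log S$. Let $p_s$ be the probability of context $s$, and set
$$k=\lfloor(\log S)/100\rfloor,\qquad N_1=\lfloor N/2\rfloor,\qquad b=N_1/(8k).$$

**Step 1: Variance bounds.** Let $n_s$ count context $s$ in the first $N_1$ samples. By the Chernoff bound, with probability at least $1-1/S$, every $s$ satisfies $N_1p_s\le2n_s+16\log S$. Condition on these samples and on this event. Define
$$v_s=1+\frac{2n_s+16\log S}{8k}\ge\max\{1,bp_s\},\qquad V=\sum_sv_s\lesssim S+b.$$

**Step 2: The penalty.** From the remaining samples, form $3k+1$ batches with independent $\operatorname{Poisson}(b)$ sizes. Their total has mean at most $N_1/2$, so the data run out with probability $o(1)$. We may therefore analyze the procedure as if the sample sequence were infinite.

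Let $W_{j,s}$ be the sum of $g(x,s,y)$ over the samples in batch $j$ with context $s$, divided by $\sqrt{v_s}$. These variables are independent over $j$ and $s$, with means $u_s=bp_sG(x,s)/\sqrt{v_s}$. Since $e^a-1-a\le a^2$ for $|a|\le1$,
$$\log\mathbb Ee^{t(W_{j,s}-u_s)}\le bp_st^2/v_s\le t^2\qquad(|t|\le1).$$
Apply Algorithm 2 at every context, including unobserved ones, and put
$$\hat A(x)=\frac1b\sum_s\sqrt{v_s}\,\xi_s(x),\qquad\kappa=\frac{\sqrt{SV}}{bk^2}.$$
Lemma 1 and the Cauchy–Schwarz inequality give $\mathbb E\hat A(x)\ge\operatorname{viol}(x)-12\kappa$ and $\mathbb E\hat A(x^\star)\le\kappa$.

**Step 3: Concentration.** We have $|\xi_s-(u_s)_+|\le|W_{0,s}-u_s|+B$. Hence $\xi_s-\mathbb E\xi_s$ has sub-exponential norm $O(B)$. Bernstein's inequality and a union bound give, with probability at least $0.99$,
$$\max_x|\hat A(x)-\mathbb E\hat A(x)|\lesssim Bd\sqrt V/b.$$
Since $Bd\le S^{0.44}$, this deviation is at most $\kappa$ for large $S$. With threshold $2\kappa$, the decision $x^\star$ passes, and every passing decision has violation at most
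$$15\kappa\lesssim\frac S{Nk}+\sqrt{\frac S{Nk^3}}.$$
The objective gap is $O(\sqrt{d/N})$ with probability $7/8$, which is of smaller order. ∎

### D.2 Lower bound in Theorem 5

Set $S'=\lfloor S/2\rfloor$, $k=\lceil2\log_2S\rceil$, and $a=N/S'$. The minimax error is nonincreasing in $N$, and the claimed bound is of constant order at $N=\lceil S'/k\rceil$. We may therefore assume $a\ge1/k$.

Take $\nu_0,\nu_1,t_*$ from Lemma 4, and let $R=(k+\sqrt{ka})/100$. Then $Rt_*\le a/200$. Considering $a\ge k$ and $a<k$ separately also gives $R^2/(a+R)\le k/50$.

**Step 1: Instances.** Take $\mathcal X=\{0,1\}$, $f=0$, contexts $s=(c,l)\in\{0,1\}\times[S']$, sign responses, and $g(x,s,y)=y\mathbf 1\{x=c\}$. Draw a uniform bit $\sigma$. Independently for each $s$, draw $z_s$ from $\nu_0$ if $c=\sigma$ and from $\nu_1$ otherwise.

Assign weight $a$ to $(s,+1)$ and weight $a-Rz_s\ge0$ to $(s,-1)$. Let $Z\ge2N$ be the total weight, and normalize by $Z$ to obtain the data distribution. The decision $\sigma$ is feasible, while
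$$\operatorname{viol}(1-\sigma)=\frac{Rt_*}Z\,\#\{s:z_s=t_*\}.$$
Since $\mathbb E\sum_sR|z_s|\le66S'Rt_*\le N/3$, we have $Z\le40N$ with probability at least $0.99$. The count above is at least $S'/64$ with probability $1-o(1)$. On these events,
$$\operatorname{viol}(1-\sigma)\gtrsim\frac{SR}{Nk^2}\asymp\frac S{Nk}+\sqrt{\frac S{Nk^3}}.$$

**Step 2: Indistinguishability.** Give the learner $\operatorname{Poisson}(Z)$ samples, which is at least $N$ with probability $1-o(1)$. The counts of the pairs $(s,y)$ are sufficient statistics. They are independent Poisson variables whose means are the weights. Only the counts of $(s,-1)$ depend on $\sigma$. Let $P_0$ and $P_1$ be their two possible mixture distributions.

For Poisson mass functions,
$$\sum_n\frac{\operatorname{Poi}_\beta(n)\operatorname{Poi}_{\beta'}(n)}{\operatorname{Poi}_\eta(n)}=e^{(\beta-\eta)(\beta'-\eta)/\eta}.$$
Take $\eta=a+R$. Let $\Delta_j$ be the difference between the $j$-th moments of $R(1+z)$ under $\nu_0$ and $\nu_1$. Then $\Delta_j=0$ for $j\le k$, and $|\Delta_j|\le(2R)^j$ for all $j$. By the Cauchy–Schwarz inequality,
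$$\|P_0-P_1\|_1^2\le\sum_{j>k}\frac{\Delta_j^2}{j!\,\eta^j}\le\sum_{j>k}\Big(\frac{4eR^2}{\eta k}\Big)^j\le4^{-k}\le S^{-4}.$$
Summing over contexts, the two data distributions are within $1/S$ in total variation. Any algorithm thus returns $1-\sigma$ with probability at least $1/2-o(1)$. Together with Step 1, this proves the bound. ∎

## E Proofs for contextual bandits

**Upper bound in Theorem 6(I).** Write $C=C^\star$, and define
$$\ell(p)=\frac{C+1-2Cp}{C-1},\qquad Q(p)=\frac{1+T_m(\ell(p))}{1+T_m(\ell(0))}.$$
Then $Q(0)=1$ and $Q\ge0$ on $[0,1]$. Since $\operatorname{arcosh}\ell(0)=2\operatorname{artanh}(C^{-1/2})\ge2/\sqrt C$, we also have $Q\le4e^{-2m/\sqrt C}$ on $[1/C,1]$.

Write $1-Q(p)=\sum_{j=1}^mc_jp^j$. The bounded statistic
$$r_1\sum_{j=1}^mc_j\prod_{l\le j}\mathbf 1\{a_l=\pi(s)\}$$
has conditional mean $r(s,\pi(s))\big(1-Q(\mu(\pi(s)|s))\big)$. Its expectation is at most $J(\pi)$ for every $\pi$, and at least $J(\pi^\star)-4e^{-2m/\sqrt C}$ for $\pi^\star$. Maximizing its sample mean proves the upper bound. The limit exists because the minimax suboptimality is nonincreasing in $N$.

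**Lower bounds.** Let $\nu_0$ be a distribution on $[1/C,1/2]$. Let $\nu_1$ be a distribution on $\{0\}\cup[1/C,1/2]$ with the same first $m$ moments, and put $\beta=\nu_1(\{0\})$. Take actions $\{0,1,\perp\}$, the two constant policies $0$ and $1$, and $L$ equally likely contexts.

Draw a uniform bit $\sigma$. Independently at each context, draw $\mu(\sigma|s)$ from $\nu_0$ and $\mu(1-\sigma|s)$ from $\nu_1$. Give the remaining probability to $\perp$. An action in $\{0,1\}$ has reward one if its logging probability is positive. All other rewards are zero. Thus $V^\star=1$, and the constant policy $\sigma$ is optimal and covered.

The distribution of the data at a context is a polynomial of degree at most $m$ in each logging probability. Unless a context repeats, the dataset is therefore independent of $\sigma$. At an unobserved context, every action then has conditional expected loss at least $\beta/2$. Letting $L\to\infty$ gives the lower bound $\beta/2$.

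For part (I), Lemma 5 and an affine change of variable give
$$\frac\beta2=\frac1{1+T_m\big(\frac{C+2}{C-2}\big)}\ge\frac12e^{-4m/\sqrt C},$$
because $\operatorname{arcosh}\frac{C+2}{C-2}=2\operatorname{artanh}\sqrt{2/C}\le4/\sqrt C$ for $C\ge4$. For part (II) with $m=1$, let $\nu_0$ be the point mass at $1/4$ and let $\nu_1$ be uniform on $\{0,1/2\}$. Then $w^\star=4\cdot\mathbf 1\{a=\sigma\}$ and $\beta/2=1/4$.

**Upper bound in Theorem 6(II).** Let $\hat w$ maximize $\min_{v\in\mathcal V}\hat L(w,v)$, where $\hat L$ is the sample mean of
$$w(s,a_1)(r_1-v(s))+v(s)-(w(s,a_1)-1)(w(s,a_2)-1).$$
With probability $1-\delta$, it is uniformly within $\epsilon\lesssim B_w^2\sqrt{\log(2|\mathcal W||\mathcal V|/\delta)/N}$ of its expectation $L$. Since $L(w^\star,v)=J(\pi^\star)$ for every $v$, we get $L(\hat w,V^\star)\ge J(\pi^\star)-2\epsilon$.

Write $z(s)=\mathbb E[\hat w(s,a)\mid s]$ and $\Delta(s)=V^\star(s)-r(s,\pi_{\hat w}(s))$. The last inequality says that $\mathbb E[z\Delta+(z-1)^2]\le2\epsilon$. Considering $z\ge1/2$ and $z<1/2$ separately gives $\Delta\le2z\Delta+4(z-1)^2$. Hence $J(\pi^\star)-J(\pi_{\hat w})\le8\epsilon$. ∎

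## F Auxiliary results

For a distribution $\nu$ on $[-1,1]$, let $M_\nu$ be the distribution of $m$ signs that are i.i.d. with mean $\theta$, given $\theta\sim\nu$.

**Lemma 2 (Reduction to testing).** *Let $N\ge d$. The following statements hold for both types of constraint.*

*(I) The minimax error is $\Omega(\sqrt{d/N})$ for every $m$.*

*(II) Let $\nu_0$ be supported on feasible values of $G$, and let $v$ be the mean violation under $\nu_1$. If $H^2(M_{\nu_0},M_{\nu_1})\le d/(16N)$, then the minimax error is at least $v/16$. The hard instances have $f=0$ and constraints linear in $x$, and the bound holds for both $\mathcal X=\{0,1\}^d$ and $\mathcal X=[0,1]^d$.*

*Proof.* We use Assouad's argument. Let $\sigma$ be uniform on $\{0,1\}^d$. Suppose that flipping one coordinate changes the distribution of one observation by at most $1/(16N)$ in $H^2$. It then changes the distribution of the dataset by at most $1/4$ in total variation. Every estimator $\hat x\in[0,1]^d$ therefore satisfies $\mathbb E\|\hat x-\sigma\|_1\ge3d/8$, and so
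$$\mathbb P(\|\hat x-\sigma\|_1\ge d/8)\ge2/7>1/4.$$

For part (I), set $g=0$ and $\epsilon^2=d/(32N)$. The context is $(i,z)$, where $i$ is uniform on $[d]$ and $z$ is a sign with mean $(1-2\sigma_i)\epsilon$. Let $f=(2x_i-1)z$. A flip changes the distribution by at most $2\epsilon^2/d$ in $H^2$, and $F(x)-F(\sigma)=2\epsilon\|x-\sigma\|_1/d$.

For part (II), let the context $(i,c,l)$ be uniform on $[d]\times\{0,1\}\times[L]$. Set $g=x_iy$ if $c=1$, and $g=(1-x_i)y$ if $c=0$. The responses are signs. Their mean at each context is drawn independently, from $\nu_0$ if $c=\sigma_i$ and from $\nu_1$ otherwise. Then $\sigma$ is feasible. As $L\to\infty$, uniformly in $x$,
$$\operatorname{viol}(x)\to\frac{v\|x-\sigma\|_1}{2d}\quad\text{in probability}.$$
A context repeats with probability at most $N^2/L$. Up to this error, the data agree with a model that draws a fresh mean for each sampled context. In that model, a flip changes the distribution of one observation by $H^2(M_{\nu_0},M_{\nu_1})/d$. Assouad's argument completes the proof. ∎

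**Lemma 3 (Matched moments).** *Let $k=\min\{m,\lceil\log_2(32N/d)\rceil\}$ and $R=\sqrt{k/(4em)}$. If $\nu_0$ and $\nu_1$ are supported on $[-R,R]$ and have the same first $k$ moments, then $H^2(M_{\nu_0},M_{\nu_1})\le d/(16N)$.*

*Proof.* Let $\Delta_j$ be the difference of their $j$-th moments. The density of $M_\nu$ with respect to the uniform distribution $U$ is $\mathbb E_\nu\prod_l(1+\theta y_l)$. By Parseval's identity,
$$\mathbb E_U\Big[\Big(\frac{M_{\nu_1}-M_{\nu_0}}U\Big)^2\Big]=\sum_{j=1}^m\binom mj\Delta_j^2.\tag{7}$$
This is zero if $k=m$. Otherwise it is at most $4\sum_{j>k}(emR^2/j)^j\le4^{1-k}$. In that case $H^2\le\|M_{\nu_0}-M_{\nu_1}\|_1\le2^{1-k}\le d/(16N)$. ∎

**Lemma 4 (One-sided priors).** *Let $k\ge1$ and $t_*=(2k+1)^{-2}$. There are distributions $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,0]\cup\{t_*\}$ with the same first $k$ moments, such that $\nu_1(\{t_*\})\ge1/32$ and $\mathbb E_{\nu_i}|z|\le33t_*$ for $i=0,1$.*

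*Proof.* We interpolate at the $k+2$ roots of $\omega(z)=z(z+t_*)q(z)$. For every polynomial $p$ of degree at most $k+1$, Lagrange's formula gives
$$p(t_*)=\sum_{z:\,\omega(z)=0}\ell_zp(z),\qquad \ell_z=\frac{\omega(t_*)}{(t_*-z)\omega'(z)}.$$
Since $t_j\ge4j^2t_*$ and $\sum_j1/(4j^2)<1/2$, we have $q(t_*)\le2$ and $q(-t_*)\ge1/2$. Thus
$$\omega(t_*)\le4t_*^2,\qquad \omega'(0)=t_*,\qquad |\omega'(-t_*)|\ge t_*/2.$$
Differentiating (3) shows that the derivative of $zq(z)$ at $-t_j$ has absolute value $1/(2\sqrt{1-t_j})\ge1/2$. Hence $|\omega'(-t_j)|\ge(t_j-t_*)/2$.

Every root therefore satisfies $|\omega'(z)|\ge(t_*+|z|)/4$, and
$$\sum_z|\ell_z|\Big(1+\frac{|z|}{t_*}\Big)\le16\sum_z\frac{t_*}{t_*+|z|}\le32.$$
Taking $p=1$ gives $Z:=\sum_z(\ell_z)_+=1+\sum_z(\ell_z)_-\in[1,32]$. Let $\nu_0$ put mass $(\ell_z)_+/Z$ on each root. Let $\nu_1$ put mass $(\ell_z)_-/Z$ on each root and mass $1/Z$ on $t_*$. Lagrange's formula matches their moments, and the last display gives the remaining claims. ∎

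**Lemma 5 (Extremal priors).** *For $\zeta>1$, there are distributions $\nu_0$ on $[-1,1]$ and $\nu_1$ on $[-1,1]\cup\{\zeta\}$ with the same first $m$ moments, such that $\nu_1(\{\zeta\})=2/(1+T_m(\zeta))$.*

*Proof.* Let $\ell_0,\dots,\ell_m$ be the Lagrange weights for evaluation at $\zeta$ from the nodes $\cos(j\pi/m)$. The weight $\ell_j$ has sign $(-1)^j$, which is also the value of $T_m$ at its node. Hence $\sum_j|\ell_j|=T_m(\zeta)$, while $\sum_j\ell_j=1$. The positive weights sum to $(1+T_m(\zeta))/2$. Splitting by sign and normalizing as in Lemma 4 gives the result. ∎
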